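\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\pw}{pw}
\DeclareMathOperator{\diag}{diag}
\newcommand{\her}{\mathsf{H}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\Jsdp}{J_k^{\mathrm{sdp}}}

\title{Hidden Convexity in Periodic Input Design for ARX Systems:\\
Rank-One Semidefinite Programs and a Sharp $k^{-2}$ Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The goal of this work is to determine how well convex optimization can solve the non-convex problem of designing an E-optimal input of period $k$ for an ARX system. Chatzikiriakos, Song, Rank and Iannelli stated that its semidefinite relaxation is exact. We show that this fails for two or more inputs, and we provide a replacement. After a small, explicit reweighting of the power constraint, the relaxation has rank-one solutions. These are within a factor $1-O(k^{-2})$ of the best stationary excitation, with a constant that depends only on the poles and the number of inputs. We determine the best asymptotic constant in this rate for periodic inputs, and prove that achieving a better exponent is NP-hard. Under a non-degeneracy condition, a related convex program finds the global optimizer for every period above an explicit threshold.
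\end{abstract}

\noindent\textbf{Keywords:} Input Design, Convex Optimization, Active Learning

\section{Introduction}
Active learning algorithms for linear systems repeatedly choose a periodic input that maximizes the smallest eigenvalue of a predicted covariance matrix~\cite{wj}. This problem is non-convex, because a periodic signal excites only one input direction per frequency. The main result of Chatzikiriakos et al.~\cite[Theorem~2]{source} states that, for autoregressive systems with exogenous inputs (ARX), the leading eigenvectors of a solution of the semidefinite relaxation are globally optimal. Its proof fixes one minimizing eigenvector of the covariance and maximizes the resulting linear function. A maximizer of that function need not solve the max-min problem, and Section~\ref{sec:example} gives a counterexample. In this work we establish what convexity the problem does have. We first review the related literature.

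\paragraph*{Classical input design}
The covariances generated by arbitrary stationary inputs have a semidefinite description~\cite{rantzer,georgiou}. Asking for a single signal adds rank constraints. These have been treated by relaxation~\cite{manchester,dirkx}, with sufficient conditions for exactness when the criterion is linear~\cite{maidens}. Relaxation gaps for eigenvalue criteria have recently been exhibited in static design~\cite{kleywegt} and analyzed in detail for actuator design~\cite{trelat}. Those problems have one rank constraint, whereas ours has one per frequency.

\paragraph*{Finite sample identification and active learning}
The problem studied here was introduced in~\cite{wj} and carried over to ARX systems in~\cite{source}. The closest valid guarantee we know is that of Wagenmaker, Simchowitz and Jamieson~\cite{wsj}. They play the eigenvectors of the relaxed solution one after another, which lengthens the input and recovers the relaxed covariance in the limit of long experiments. Ito and Proutiere~\cite{ito} obtain a semidefinite program (SDP) by restricting to centered noise inputs, while the design step of~\cite{effort} remains non-convex. To our knowledge, neither the size of the relaxation gap nor the complexity of the periodic problem was known.

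\subsection{Contribution}
Let $m$ be the number of inputs and $n$ the number of covariates. Our bounds involve a number $N$, defined in~\eqref{eq:N}, which is at most $n\frac{1+\rho}{1-\rho}$ for a system with spectral radius $\rho$.
\begin{enumerate}
\item We give an SDP with rank-one solutions. It yields an input of period $k$ with relative loss at most $(4\pi mN/k)^2$ against \emph{all} stationary inputs (Theorem~\ref{th:sdp}).
\item If the optimal input excites all covariates, convex programming solves the non-convex problem exactly for all $k$ above an explicit threshold (Theorem~\ref{th:exact}).
\item The best input of period $k$ has relative loss at most $(\pi^2/4+o(1))N^2/k^2$, whatever the number of inputs (Theorem~\ref{th:sharp}). A non-asymptotic version holds up to a factor $O(\log^4(2m))$ (Theorem~\ref{th:uniform}).
\item The constant $\pi^2/4$ is best possible. For every $m\ge2$, the relaxation of~\cite{source} can have a gap of order $N^2/k^2$, and its leading eigenvectors can be arbitrarily bad (Proposition~\ref{pr:example}).
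\item Achieving relative error $\mathrm{poly}(n)\,k^{-2-\delta}$ is NP-hard, already for $m=2$ and $N=n$ (Theorem~\ref{th:hard}).
\end{enumerate}
These results concern the design step. We do not revisit the statistical analysis of~\cite{wj,source}.

\subsection{Notation}
The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We write $M^\her$ for the conjugate transpose and $j$ for the imaginary unit. Frequencies are taken modulo $2\pi$, and $\Omega_k=\{2\pi\ell/k:0\le\ell<k\}$. For a transfer matrix $G$, we write $G(\omega)$ for its value at $z=e^{j\omega}$ and $\|G\|_\infty=\max_\omega\|G(\omega)\|$. Primes on functions denote derivatives. Universal constants are denoted by $C$.

\section{Preliminaries and problem statement}
Consider the ARX model
\[
y_t=\sum_{i=1}^pA_iy_{t-i}+\sum_{i=1}^qB_iu_{t-i}+w_t,\qquad u_t\in\mathbb R^m,\quad p,q\ge1 .
\]
In active learning this is the current estimate. The covariate $x_t\in\mathbb R^n$ stacks $y_{t-1},\dots,y_{t-p}$ and $u_{t-1},\dots,u_{t-q}$. Without noise it obeys $x_{t+1}=\Acal x_t+\Bcal u_t$, where
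\begin{equation}\label{eq:arx}
\Bcal^\top\Bcal=I,\qquad \Bcal^\top\Acal=0 .
\end{equation}
The following assumption is in force throughout.
\begin{assumption}
The spectral radius of $\Acal$ is smaller than one.
\end{assumption}
Let $F(\omega)=(e^{j\omega}I-\Acal)^{-1}\Bcal$, and let $\Gamma_c=\frac1{2\pi}\int_0^{2\pi}FF^\her\,d\omega$ be the controllability Gramian. With $\lambda_i$ the eigenvalues of $\Acal$, define
\begin{equation}\label{eq:N}
N=N(\Acal)=\max_\omega\sum_{i=1}^n\frac{1-|\lambda_i|^2}{|e^{j\omega}-\lambda_i|^2}.
\end{equation}
Each summand has mean one, so $m\le n\le N$.

A \emph{spectrum} $U$ is a finitely supported family of Hermitian $m\times m$ matrices $U_\omega\succeq0$ with $U_{-\omega}=\overline{U_\omega}$. Its covariance and power are
\[
\Gamma(U)=\sum_\omega F(\omega)U_\omega F(\omega)^\her,\qquad \pw(U)=\sum_\omega\Tr U_\omega .
\]
We call $U$ \emph{rank-one} if every $U_\omega$ has rank at most one. The rank-one spectra on $\Omega_k$ are exactly the spectra $U_\omega=\check u_\omega\check u_\omega^\her$ of real $k$-periodic inputs $u_t=\sum_{\omega\in\Omega_k}\check u_\omega e^{j\omega t}$. Given a real matrix $S\succeq0$, the design problem is
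\begin{equation}\label{eq:problem}
J_k=\max\{\lmin(S+\Gamma(U)):\ U\text{ rank-one on }\Omega_k,\ \pw(U)\le1\}.
\end{equation}
This is problem~(11) of~\cite{source} after normalization, with $S$ proportional to the past covariance $\sum_tx_tx_t^\top$. Dropping the rank constraint gives the relaxation~(18) of~\cite{source}, with value $\Jsdp$. Also dropping the restriction to $\Omega_k$ gives the value $J_\infty$. Thus $J_k\le\Jsdp\le J_\infty$.

Most of our proofs construct a spectrum $U$ that \emph{dominates} a given spectrum $U^*$, meaning $\Gamma(U)\succeq\Gamma(U^*)$. This relation involves only the controllable subspace and does not depend on the state coordinates. When proving it, we may therefore assume that $(\Acal,\Bcal)$ is controllable and $\Gamma_c=I$, keeping $N$ as an upper bound for $N(\Acal)$. These proofs do not use~\eqref{eq:arx}, so Theorems~\ref{th:sdp}, \ref{th:sharp} and~\ref{th:uniform} also hold for stable state-space systems with $m\le n$.

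For real symmetric $Y$, put $\Psi_Y=F^\her YF$, so that $\Tr(Y\Gamma(U))=\sum_\omega\Tr(\Psi_Y(\omega)U_\omega)$. Let $\Ycal=\{Y\succeq0:\|\Psi_Y\|_\infty\le1\}$. The first lemma collects standard facts, cf.~\cite{rantzer,georgiou}.

\begin{lemma}\label{lem:dual}
(i) The pairs $(\Gamma(U),\pw(U))$ are exactly the pairs $(Z_{11},\Tr Z_{22})$ with real $Z\succeq0$ and $Z_{11}=[\Acal\ \Bcal]Z[\Acal\ \Bcal]^\top$.

(ii) If $(\Acal,\Bcal)$ is controllable, then $\Ycal$ is compact and, for real symmetric $M$,
\begin{equation}\label{eq:dual}
\min\{\pw(U):\Gamma(U)\succeq M\}=\max_{Y\in\Ycal}\Tr(YM).
\end{equation}
\end{lemma}
\begin{proof}
(i) Given $U$, take $Z=\sum_\omega\left[\begin{smallmatrix}F\\I\end{smallmatrix}\right]U_\omega\left[\begin{smallmatrix}F\\I\end{smallmatrix}\right]^\her$. Conversely, factor $Z=\left[\begin{smallmatrix}X\\W\end{smallmatrix}\right]\left[\begin{smallmatrix}X\\W\end{smallmatrix}\right]^\top$. The constraint yields an orthogonal $Q$ with
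\begin{equation}\label{eq:XQ}
XQ=\Acal X+\Bcal W .
\end{equation}
If $Q=\sum_\omega e^{j\omega}P_\omega$ is its spectral decomposition, then $XP_\omega=F(\omega)WP_\omega$. So $U_\omega=WP_\omega W^\top$ has covariance $XX^\top$ and power $\|W\|_F^2$.

(ii) Compactness follows from $\Tr(Y\Gamma_c)\le m$ on $\Ycal$. By (i), the covariances of power at most $t\ge0$ form a compact convex set. The minimax theorem gives
\[
\max_{\pw(U)\le t}\lmin(\Gamma(U)-M)=\min_{Y\succeq0,\ \Tr Y=1}\big(t\|\Psi_Y\|_\infty-\Tr(YM)\big).
\]
This is non-negative exactly when $t\ge\max_{Y\in\Ycal}\Tr(YM)$.
\end{proof}

Hence $J_\infty$ is attained and is the value of an SDP in $Z$. The joint second moment of any stationary $(x_t,u_t)$ satisfies the constraint on $Z$, so $J_\infty$ is also the optimum over all stationary inputs.

Let $\Gcal$ be the class of complex transfer matrices $G$, of any size, with $\|G\|_\infty\le1$ and with a realization whose state matrix $\tilde A$ is stable and satisfies $N(\tilde A)\le N$. Part~(ii) of the next lemma is a form of the Bernstein--Szeg\H{o} inequality for rational functions~\cite{bez}. The nuclear norm bounds in (i) and (iii) say that all input directions share the one budget $N$.

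\begin{lemma}\label{lem:bern}
Let $G\in\Gcal$ and $\Psi=G^\her G$.

(i) For all $\omega,\nu$, we have $\|G(\omega)-G(\nu)\|_*\le N|\omega-\nu|$.

(ii) For a unit vector $v$, the function $\psi=v^\her\Psi v$ satisfies $|\psi'|\le N\sqrt{\psi(1-\psi)}$. In particular,
\begin{equation}\label{eq:cos}
\psi(\nu)=1\quad\Longrightarrow\quad\psi(\omega)\ge\cos^2\tfrac{N(\omega-\nu)}2\quad\text{for }|\omega-\nu|\le\pi/N .
\end{equation}

(iii) If $\Psi(\nu)W=W$, then $-\frac12W^\her\Psi''(\nu)W=(EW)^\her(EW)$ for some $E$ with $\|E\|_*\le N/2$.
\end{lemma}
\begin{proof}
By the bounded real lemma, $G$ has a minimal realization whose system matrix is a contraction. Embed this contraction in a unitary matrix $\left[\begin{smallmatrix}\tilde A&\tilde B\\\tilde C&\tilde D\end{smallmatrix}\right]$ by adding inputs and outputs. Then $G$ is the upper left block of the resulting square transfer matrix $V$. With $X=(e^{j\omega}I-\tilde A)^{-1}\tilde B$, the unitary matrix maps $\left[\begin{smallmatrix}X\\I\end{smallmatrix}\right]$ to $\left[\begin{smallmatrix}e^{j\omega}X\\V\end{smallmatrix}\right]$. Therefore
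\[
V(\omega)^\her V(\nu)=I+(1-e^{j(\nu-\omega)})X(\omega)^\her X(\nu).
\]
So $V$ is unitary and $V'=-jVL$ with $L=X^\her X\succeq0$. Since $\tilde B\tilde B^\her=I-\tilde A\tilde A^\her$,
\begin{equation}\label{eq:trace}
\Tr L=\|X\|_F^2=\operatorname{Re}\Tr\big[(e^{j\omega}I-\tilde A)^{-1}(e^{j\omega}I+\tilde A)\big]\le N .
\end{equation}
This proves (i).

Let $\Pi$ project onto the outputs of $G$. Then $P=V^\her\Pi V$ is an orthogonal projector with upper left block $\Psi$. Moreover, $P'=j(E-E^\her)$ for $E=(I-P)LP$, and
\[
\|E\|_*\le\|(I-P)L^{1/2}\|_F\,\|L^{1/2}P\|_F\le\tfrac12\Tr L\le N/2 .
\]
Pad $v$ and $W$ with zero rows. Then $|\psi'|\le2\|E\|\,\|Pv\|\,\|(I-P)v\|$, which is the inequality in (ii). It makes $\arccos\sqrt\psi$ Lipschitz with constant $N/2$, giving~\eqref{eq:cos}. For (iii), differentiating $P^2=P$ twice gives $PP''P=-2P(P')^2P$. At $\nu$ we have $PW=W$, and hence $P'W=jEW$.
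\end{proof}

\section{Periodic input design for ARX systems}
We first present the convex formulation and its exact version. We then determine the loss inherent in periodic inputs, and finally show that its exponent is also a computational limit.

\subsection{Convexified input design}
The idea is to make power slightly cheaper at a nearby frequency, in all input directions but one. An optimal spectrum then cannot keep two directions at the same frequency.

Let $\Lambda=-\Lambda$ be a finite set of frequencies whose neighboring points are at most $h$ apart, with $2mNh<1$. List its points in $[0,\pi]$ as $\omega_0<\omega_1<\cdots$. There are at least $m$ of them. Define labels modulo $m$ by
\[
a(\ell)=\begin{cases}\ell/2,&\ell<m\text{ even},\\-(\ell+1)/2,&\ell<m\text{ odd},\\a(\ell-1)-1,&\ell\ge m.\end{cases}
\]
Every index $\ell$ has a successor $\ell^+$ with $|\ell^+-\ell|\le2$ and $a(\ell^+)\equiv a(\ell)+1$. For $\ell<m$ it is given by the cycle $0,2,4,\dots,5,3,1,0$, and otherwise $\ell^+=\ell-1$. Put
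\[
D_{\pm\omega_\ell}=\diag\big((a(\ell)+i)\bmod m\big)_{i=0}^{m-1},\qquad R_\omega=I-\eta D_\omega,\qquad\eta=4mN^2h^2 .
\]
From $\ell$ to $\ell^+$, all diagonal entries of $D$ but one increase by one. Consequently, every subspace of $\mathbb C^m$ of dimension at least two contains a unit vector $v$ with
\begin{equation}\label{eq:saw}
v^\her D_{\omega_{\ell^+}}v=v^\her D_{\omega_\ell}v+1 .
\end{equation}
Define the weighted power $\pw_R(U)=\sum_{\omega\in\Lambda}\Tr(R_\omega U_\omega)$, which is at least $(1-(m-1)\eta)\pw(U)$. We bound ranks through the kernel of the dual slack, a standard device (see, e.g.,~\cite{eldar}).

\begin{proposition}\label{pr:tilt}
Let $U^*$ be any spectrum. Among the spectra on $\Lambda$ that dominate $U^*$, the minimum of $\pw_R$ is attained. Every minimizer $U$ is rank-one and satisfies
\[
\pw_R(U)\le(1+\eta)\pw(U^*),\qquad \pw(U)\le\frac{\pw(U^*)}{1-(2mNh)^2}.
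\]
\end{proposition}
\begin{proof}
\textit{Part 1: Duality.} Assume controllability. Since $|\Lambda|\ge n$ and the numerators of $F$ have degree below $n$, we have $\sum_{\omega\in\Lambda}FF^\her\succ0$. So the problem is strictly feasible, and its sublevel sets are compact. By SDP duality there is $Y\succeq0$ such that every minimizer satisfies
\[
\Psi_Y(\omega)\preceq R_\omega,\quad(R_\omega-\Psi_Y(\omega))U_\omega=0\quad(\omega\in\Lambda),\qquad\pw_R(U)=\Tr(Y\Gamma(U^*)).
\]

\textit{Part 2: Power.} Every frequency is within $h/2$ of $\Lambda$, where $\Psi_Y\preceq I$. Applying~\eqref{eq:cos} to $Y^{1/2}F$, normalized by its peak value, gives
\[
\|\Psi_Y\|_\infty\le\mu:=1+\tan^2(Nh/4)<1+\eta .
\]
This proves the first bound. The second follows from
\begin{equation}\label{eq:eta}
(1-m\eta)(1+\eta)\le1-(m-1)\eta .
\end{equation}

\textit{Part 3: Rank.} Suppose that $U_{\omega_\ell}$ has rank at least two, and choose $v$ in its range as in~\eqref{eq:saw}. Let $\psi=v^\her\Psi_Yv$ and $r=v^\her R_{\omega_\ell}v$. Then
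\[
\psi(\omega_\ell)=r\le1,\qquad\psi(\omega_{\ell^+})\le v^\her R_{\omega_{\ell^+}}v=r-\eta,\qquad r-\eta\ge1-(m-1)\eta .
\]
While $\psi\in[r-\eta,r]$, Lemma~\ref{lem:bern}(ii) gives $|\psi'|\le N\sqrt{\psi(\mu-\psi)}<N\sqrt{m\eta}$. But $\psi$ crosses this interval within distance $2h$. Hence $\eta<2hN\sqrt{m\eta}=\eta$, a contradiction.
\end{proof}

Taking $\Lambda=\Omega_k$ gives our first main result.

\begin{theorem}\label{th:sdp}
Let $k>4\pi mN$ and $\eta=16\pi^2mN^2/k^2$. Let $U$ solve the SDP
\begin{equation}\label{eq:sdp}
\max_{U\text{ on }\Omega_k}\ \lmin(S+\Gamma(U))\quad\text{s.t.}\quad\sum_{\omega\in\Omega_k}\Tr\big((I-\eta D_\omega)U_\omega\big)\le1-(m-1)\eta .
\end{equation}
If $(\Acal,\Bcal)$ is not controllable, choose a solution of least weighted power. Then $U$ is rank-one and feasible for~\eqref{eq:problem}, and
\[
\lmin(S+\Gamma(U))\ge\Big(1-\Big(\frac{4\pi mN}{k}\Big)^2\Big)J_\infty .
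\]
\end{theorem}
\begin{proof}
In the controllable case the constraint is active at every solution, because $\sum_{\omega\in\Omega_k}FF^\her\succ0$. So in both cases $U$ has least weighted power among the solutions. It therefore minimizes $\pw_R$ among the spectra on $\Omega_k$ that dominate it, and is rank-one by Proposition~\ref{pr:tilt}. The constraint implies $\pw(U)\le1$.

Now apply Proposition~\ref{pr:tilt} to a spectrum $U^*$ attaining $J_\infty$, and multiply the result by $1-m\eta$. By~\eqref{eq:eta}, this spectrum is feasible for~\eqref{eq:sdp}. Since $S\succeq0$, its objective is at least $\lmin(S+(1-m\eta)\Gamma(U^*))\ge(1-m\eta)J_\infty$.
\end{proof}

The input is thus read off from the leading eigenvectors, as proposed in~\cite{source}. Only the power constraint of the relaxation has changed.

\subsection{Exact convex reformulation}
In an ARX system the input is part of the covariate. This allows us to remove the loss altogether when the optimal input excites every direction.

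\begin{theorem}\label{th:exact}
Suppose that $J_\infty$ is attained by a covariance $\Gamma^*\succeq\kappa\Gamma_c$ with $\kappa>0$. If $k\ge16\pi mN^2/\kappa$, then $J_k=\Jsdp=J_\infty$. Moreover, the SDP
\begin{equation}\label{eq:exact}
\min_{U\text{ on }\Omega_k}\ \sum_{\omega\in\Omega_k}\Tr\big(((m-1)I-D_\omega)U_\omega\big)\quad\text{s.t.}\quad\Gamma(U)=\Gamma^*
\end{equation}
has a solution, and each of its solutions is a global optimizer of~\eqref{eq:problem}.
\end{theorem}
\begin{proof}
We split off white noise from $\Gamma^*$, use it to bound the dual variable, and conclude with~\eqref{eq:saw}.

\textit{Part 1: Splitting off white noise.} By~\eqref{eq:arx}, $\Bcal^\top F=e^{-j\omega}I$. Hence $\pw(U)=\Tr(\Bcal^\top\Gamma(U)\Bcal)$ for every spectrum, and $\Bcal^\top\Gamma_c\Bcal=I$. Let $P=I-\Bcal\Bcal^\top$. Both $\Gamma^*$ and $\Gamma_c$ satisfy $P\Gamma P=P\Acal\Gamma\Acal^\top P$. Writing $\Gamma^*-\kappa\Gamma_c=XX^\top$, we obtain $P\Acal X=PXQ$ for an orthogonal $Q$. So~\eqref{eq:XQ} holds for some $W$, and there is a spectrum $V$ with
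\begin{equation}\label{eq:split}
\Gamma^*=\kappa\Gamma_c+\Gamma(V),\qquad m\kappa+\pw(V)\le1 .
\end{equation}

\textit{Part 2: Bounding the dual.} The dual of~\eqref{eq:exact} maximizes $\Tr(Y\Gamma^*)$ over real symmetric $Y$ with $\Psi_Y(\omega)\preceq(m-1)I-D_\omega$ on $\Omega_k$. Take a feasible $Y$ with $\Tr(Y\Gamma^*)\ge0$. Put $\mu=\|\Psi_Y\|_\infty$, and $\psi=v^\her\Psi_Yv$ for a unit vector $v$.

If $\mu>0$, the Fej\'er--Riesz theorem gives $(\mu+\psi)/(2\mu)=|g|^2$ with $g\in\Gcal$. Thus $|\psi'|\le N\mu$ by Lemma~\ref{lem:bern}(ii), and $\Psi_Y\preceq\tau I$ everywhere for $\tau=m-1+\pi N\mu/k$. By~\eqref{eq:split},
\[
\frac\kappa{2\pi}\int_0^{2\pi}\Tr(\tau I-\Psi_Y)\,d\omega\le\tau\big(m\kappa+\pw(V)\big)-\Tr(Y\Gamma^*)\le\tau .
\]
The function $\tau-\psi\ge0$ has a factorization of the same kind. Integrating~\eqref{eq:cos} shows that its maximum is at most $2N$ times its mean, hence at most $2N\tau/\kappa$. Since also $\psi\le\tau$ and $\kappa\le1$,
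\[
\mu\le2N\tau/\kappa\le2N(m-1)/\kappa+\mu/8,\qquad\text{so}\qquad\mu<4mN/\kappa .
\]

\textit{Part 3: Conclusion.} The dual depends on $Y$ only through $\Psi_Y$, and $Y=0$ is feasible. By Part~2 its maximum is finite and attained. It is strictly feasible, as $Y=-\Bcal\Bcal^\top$ gives $\Psi_Y=-I$. Hence~\eqref{eq:exact} has a solution and complementary slackness holds. If a solution had rank at least two at $\omega_\ell$, then by~\eqref{eq:saw} some $\psi$ would drop by at least one within distance $4\pi/k$. This is impossible, since $4\pi N\mu/k<1$. So every solution is rank-one, has power $\Tr(\Bcal^\top\Gamma^*\Bcal)\le1$, and attains $J_\infty$.
\end{proof}

The matrix $\Gamma^*$ is computed by the SDP of Lemma~\ref{lem:dual}(i). Since $\Gamma^*\succeq(J_\infty-\|S\|)I$, the hypothesis holds whenever $\|S\|<J_\infty$. This includes every controllable ARX system with $S=0$, the design without past data that serves as the benchmark in~\cite[Theorem~1]{source}.

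\subsection{The sharp loss of periodic inputs}
We now show that the factor $m^2$ in Theorem~\ref{th:sdp} is not inherent in periodic inputs. The key step turns the nuclear norm bounds of Lemma~\ref{lem:bern} into one basis that works for all dual variables at once. Its proof is a variational argument in the spirit of Lewis's change of density~\cite{lewis}.

\begin{lemma}\label{lem:basis}
Let $W\ne0$ and $0\le\beta_0<\beta$. Let $\mathcal K$ be a non-empty convex set of matrices of the form $(EW)^\her(EW)$ with $\|E\|_*\le\beta_0$. There are an orthonormal basis $(b_i)$, real if $\mathcal K$ is real, and numbers $t_1\ge t_2\ge\dots>0$ with sum one, such that
\[
\sum_it_i^{-2}\,b_i^\her Kb_i\le\beta^2\|W\|_F^2\qquad\text{for all }K\in\mathcal K .
\]
\end{lemma}
\begin{proof}
Horn's inequality for singular values and H\"older's inequality give
\[
\Tr K^{1/3}\le\sum_i\big(\sigma_i(E)\sigma_i(W)\big)^{2/3}\le(\beta_0\|W\|_F)^{2/3}.
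\]
Let $K_0$ maximize $\Tr(K+\delta I)^{1/3}$ over the closure of $\mathcal K$, and put $T=(K_0+\delta I)^{1/3}$. For small $\delta>0$ we have $(\Tr T)^3\le\beta^2\|W\|_F^2$. First-order optimality yields $\Tr(T^{-2}K)\le\Tr(T^{-2}K_0)\le\Tr T$. Let $b_i$ and $t_i$ be the eigenvectors and eigenvalues of $T/\Tr T$. The sum in question equals $(\Tr T)^2\Tr(T^{-2}K)\le(\Tr T)^3$.
\end{proof}

\begin{theorem}\label{th:sharp}
For every fixed $(\Acal,\Bcal,S)$, as $k\to\infty$,
\[
J_k\ge\Big(1-\Big(\frac{\pi^2}4+o(1)\Big)\frac{N^2}{k^2}\Big)J_\infty .
\]
\end{theorem}
\begin{proof}
As in~\cite{wsj}, we play the directions of an optimal spectrum one after another. We take the directions and their durations from Lemma~\ref{lem:basis}, switch smoothly, and repair the error on unused frequencies.

\textit{Part 1: Reduction.} Since $S\succeq0$, it suffices to dominate a given spectrum $U^*$ of power at most one by a rank-one spectrum on $\Omega_k$ of power at most $1+(\pi^2N^2/4+o(1))k^{-2}$. Assume controllability and $\Gamma^*=\Gamma(U^*)\ne0$. Replace $U^*$ by a dominating spectrum of least power, and rescale so that this power is one. By~\eqref{eq:dual}, the convex set $\Ycal_0=\{Y\in\Ycal:\Tr(Y\Gamma^*)=1\}$ is non-empty.

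For $\nu$ in the support of $U^*$, put $W=(U^*_\nu)^{1/2}$ and $K_\nu(Y)=-\frac12W^\her\Psi_Y''(\nu)W$. Each $Y\in\Ycal_0$ has $\Psi_Y(\nu)W=W$. By Lemma~\ref{lem:bern}(iii), Lemma~\ref{lem:basis} applies to $K_\nu(\Ycal_0)$ with any $\beta>N/2$, and gives $b_{\nu i}$ and $t_{\nu i}$. We choose conjugate bases at $\pm\nu$, and real bases at $\nu\in\{0,\pi\}$, where $W$ and $K_\nu(Y)$ are real.

\textit{Part 2: The main signal.} Take a real $\phi\in C_c^\infty(0,1)$ with $\int\phi^2=1$. By approximating $\sqrt2\sin(\pi s)$, we can make $\gamma=\int(\phi')^2$ arbitrarily close to $\pi^2$. For each $\nu$, divide $[0,1]$ into intervals of lengths $t_{\nu i}$. Let $\phi_{\nu i}$ be $\phi$ rescaled to the $i$-th interval with unit $L^2$ norm, and set $\xi_\nu=\sum_i\phi_{\nu i}Wb_{\nu i}$. Then
\[
\int\xi_\nu\xi_\nu^\her=U_\nu^*,\qquad\int\xi_\nu'\xi_\nu^\her=0,\qquad\int\xi_\nu'\xi_\nu'^\her=\gamma\sum_it_{\nu i}^{-2}Wb_{\nu i}b_{\nu i}^\her W^\her .
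\]
For $\omega\in\Omega_k$ with $|\omega-\nu|\le k^{-9/10}$, define
\[
\check u_\omega=\int_0^1\xi_\nu(s)e^{-jk(\omega-\nu)s}\,ds .
\]
For large $k$ these bands are disjoint, and we obtain a rank-one spectrum $V$.

The numbers $k(\omega-\nu)$ lie in a translate of $2\pi\mathbb Z$, and the Fourier transform of $\xi_\nu$ decays faster than any power. Parseval's theorem therefore gives $\pw(V)\le1$. It also shows that the band sums $\sum_\omega(\omega-\nu)^r\check u_\omega\check u_\omega^\her$ for $r=0,1,2$ equal $U_\nu^*$, $0$ and $k^{-2}\int\xi_\nu'\xi_\nu'^\her$, up to $O(k^{-3})$. In addition, $\sum_\omega|\omega-\nu|^3\|\check u_\omega\|^2=O(k^{-3})$. A Taylor expansion of $\Psi_Y$ yields, uniformly on $\Ycal$,
\[
\Tr(Y\Gamma(V))=\Tr(Y\Gamma^*)-\frac{\chi(Y)}{k^2}+O(k^{-3}),\qquad\chi(Y)=\gamma\sum_{\nu,i}t_{\nu i}^{-2}b_{\nu i}^\her K_\nu(Y)b_{\nu i}.
\]
The function $\chi$ is linear, and $\chi\le\gamma\beta^2$ on $\Ycal_0$.

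\textit{Part 3: The correction.} Let $\sigma=k^{-3/2}$ and $M=\Gamma^*-(1-\sigma)\Gamma(V)$. Then
\[
\Tr(YM)=\sigma+k^{-2}\Big[\chi(Y)-\sqrt k\,\big(1-\Tr(Y\Gamma^*)\big)\Big]+O(k^{-3}).
\]
On the compact set $\Ycal$, the function $1-\Tr(Y\Gamma^*)$ is non-negative and vanishes only on $\Ycal_0$. So the maximum of the bracket is at most $\gamma\beta^2+o(1)$. By~\eqref{eq:dual}, some spectrum of power at most $\sigma+(\gamma\beta^2+o(1))k^{-2}$ has covariance at least $M$.

Apply Proposition~\ref{pr:tilt} to this spectrum on the points of $\Omega_k$ outside the bands. There $h=O(k^{-9/10})$, so the power grows by only $O(\sigma k^{-9/5})=o(k^{-2})$. Adding $(1-\sigma)V$ gives a rank-one spectrum that dominates $U^*$ and has power at most $1+(\gamma\beta^2+o(1))k^{-2}$. Finally, let $\gamma\to\pi^2$ and $\beta\to N/2$.
\end{proof}

The term $o(1)$ depends on the instance. For a uniform bound we need a rounding lemma. Put $d=\lceil\log_2(2m)\rceil$. For $Y\in\Ycal$, define the deficit
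\[
\Delta_Y(U)=\big(\pw(U)-\Tr(Y\Gamma(U))\big)^{1/2}.
\]

\begin{lemma}\label{lem:round}
Let $(\Acal,\Bcal)$ be controllable. Let a finite set $\Lambda\subset(0,\pi)$ cut $[0,\pi]$ into intervals of length at most $h$, where $\alpha:=20d^2Nh\le1/2$. For every spectrum $U$ there is a rank-one spectrum $\tilde U$ on $\pm\Lambda$, of the same power, with
\[
\Delta_Y(\tilde U)\le\Delta_Y(U)+\alpha\sqrt{\pw(U)}\qquad\text{for all }Y\in\Ycal .
\]
\end{lemma}
\begin{proof}
We fold spectra onto $[0,\pi]$ by doubling $U_\omega$ for $0<\omega<\pi$, and unfold at the end. This preserves power, deficit and ranks.

\textit{Part 1: Moves.} By the Kalman--Yakubovich--Popov lemma~\cite{rantzer}, each $Y\in\Ycal$ admits a factorization $I-\Psi_Y=G_Y^\her G_Y$, with $G_Y$ in the class
\[
\Gcal_F=\{G=M_0+M_1F:\ M_0,M_1\text{ constant},\ \|G\|_\infty\le1\}\subset\Gcal .
\]
A summand $WW^\her$ of the spectrum at $\omega$ contributes $\|G_Y(\omega)W\|_F^2$ to $\Delta_Y^2$.

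Fix a target $\nu\ne\omega$ and an integer $r\ge0$. The matrices $(EW)^\her(EW)$ with $E=G(\nu)-G(\omega)$ and $G\in\Gcal_F$ form a convex set, as one sees by stacking $\sqrt tG_1$ on $\sqrt{1-t}G_2$. By Lemma~\ref{lem:bern}(i), Lemma~\ref{lem:basis} applies with $\beta=2N|\nu-\omega|$. A \emph{move} leaves the terms $Wb_ib_i^\her W^\her$ with $i\le r$ at $\omega$ and sends the others to $\nu$. Since $t_i\le1/(r+1)$ for $i>r$,
\[
\sum_{i>r}\|(G_Y(\nu)-G_Y(\omega))Wb_i\|^2\le\Big(\frac{2N|\nu-\omega|}{r+1}\Big)^2\|W\|_F^2 .
\]
Consider simultaneous moves on separate summands, all with $|\nu-\omega|/(r+1)\le x$. By Minkowski's inequality, they increase every $\Delta_Y$ by at most $2Nx\sqrt{\pw(U)}$.

\textit{Part 2: Collecting.} We have $|\Lambda|\ge\pi/h-1\ge4m\ge2^d$. Delete fewer than half of the points, no two adjacent, so that $2^d$ divides the number left. The gaps are now at most $2h$. Move all of $U$ to the nearest remaining points, with $r=0$ and $x=2h$.

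Group the points into consecutive blocks of size $2^d$, and view each block as the leaves of a binary tree. Each node is located at its leftmost leaf. For $s=0,\dots,d-1$, every node of height $s$ adds up what it has received. It stores a part of rank at most $r=\lfloor2^s/(2d)\rfloor$ and moves the rest to its parent. A node with the same location as its parent passes on everything. Each of these stages has $x=4dh$.

\textit{Part 3: Distributing.} Let $r_s=\lceil2^s(1-\frac s{2d})\rceil\ge2^{s-1}$. Each root holds a matrix of rank at most $m\le r_d$. For $s=d,\dots,1$, a node of height $s$ factors its matrix with $r_s$ columns. It makes a move with $r=\lceil r_s/2\rceil$ toward its right child, and the remainder passes to its left child. Each of these stages has $x=4h$. After adding its stored part, each child holds rank at most
\[
\lceil r_s/2\rceil+\lfloor2^{s-1}/(2d)\rfloor\le r_{s-1}.
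\]
As $r_0=1$, the final spectrum is rank-one. The values of $x$ sum to $(2+4d^2+4d)h\le10d^2h$.
\end{proof}

\begin{theorem}\label{th:uniform}
There is a universal constant $C$ such that, whenever $k\ge CNd^2\log^2(2k)$,
\[
J_k\ge\Big(1-C\,\frac{d^4N^2}{k^2}\Big)J_\infty .
\]
\end{theorem}
\begin{proof}
Assume $\Gamma_c=I$. We dominate a given spectrum $U^1$ of power at most one by repeated rounding on disjoint parts of the grid.

\textit{Part 1: Splitting the grid.} Consider the points $2\pi\ell/k$ with $0<\ell<k/2$. Let $\Lambda_0$ consist of those with odd $\ell$. For each $a\ge0$, split the class $\ell\equiv2^{a+1}\pmod{2^{a+2}}$ into $2^a$ classes modulo $2^{2a+2}$. Call the corresponding sets $\Lambda_i$, $2^a\le i<2^{a+1}$. For $i\ge1$, the gaps of $\Lambda_i$ are at most $8\pi i^2/k$. Put $T=\lceil14\log(2k)\rceil$. For $C$ large, $\alpha_i=160\pi d^2Ni^2/k\le1/2$ for all $i\le T$.

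\textit{Part 2: Iteration.} Round $U^i$ to $\tilde U^i$ on $\pm\Lambda_i$ by Lemma~\ref{lem:round}. Let $U^{i+1}$ have least power subject to $\Gamma(U^{i+1})\succeq\Gamma(U^i)-\frac12\Gamma(\tilde U^i)$. With $c_i=\pw(U^i)$, equation~\eqref{eq:dual} gives
\[
c_{i+1}=\max_{Y\in\Ycal}\Big(\tfrac12c_i-\Delta_Y(U^i)^2+\tfrac12\Delta_Y(\tilde U^i)^2\Big)\le\big(\tfrac12+\alpha_i^2\big)c_i\le\tfrac34c_i .
\]
Thus the rank-one spectrum $V=\frac12\sum_{i=1}^T\tilde U^i$ satisfies
\[
\pw(V)\le\sum_{i=1}^T(c_i-c_{i+1}+\alpha_i^2c_i)\le1+Cd^4N^2/k^2 .
\]
Since $\Gamma_c=I$, the computation~\eqref{eq:trace} gives $\|F(\omega)\|_F^2\le N\le k$. Together with $c_{T+1}\le k^{-4}$, this yields $\Gamma(U^1)\preceq\Gamma(V)+k^{-3}I$.

\textit{Part 3: The remainder.} Let $r=\lceil k/10\rceil$ and $\vartheta(\omega)=\frac1r\sum_{t=0}^{r-1}e^{-j\omega t}$. Let $f$ be an entry of $v^\her F$ for some vector $v$. Lemma~\ref{lem:bern} applies to the normalized function $f(\omega)\vartheta(\omega-\nu)$, with $N$ replaced by $k/5\ge N+r-1$. Every frequency is within $4\pi/k$ of $\pm\Lambda_0$, and $\cos^{-2}(2\pi/5)<11$. So~\eqref{eq:cos} gives
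\[
|f(\nu)|^2\le11\sum_{\omega\in\pm\Lambda_0}|f(\omega)|^2|\vartheta(\omega-\nu)|^2 .
\]
Averaging over $\nu$ and summing over the entries shows that $\sum_{\omega\in\pm\Lambda_0}FF^\her\succeq\frac k{110}I$.

For $\omega\in\Lambda_0$, let $\check u_\omega$ be the sum of the $m$ right singular vectors of $F(\omega)$ with independent random signs, and let $\check u_{-\omega}=\overline{\check u_\omega}$. The resulting covariance is a sum of independent positive semidefinite matrices of norm at most $2N$, and its mean is at least $\frac k{110}I$. The matrix Chernoff bound~\cite{tropp} states that such a sum, with summands of norm at most $b$ and mean at least $\mu I$, has $\lmin\le\mu/2$ with probability at most $ne^{-\mu/(8b)}$. Here this probability is below one. So some rank-one spectrum on $\pm\Lambda_0$ has power at most $mk\le k^2$ and covariance at least $\frac k{220}I$. Multiply it by $220k^{-4}$ and add it to $V$. The sum is rank-one and dominates $U^1$, at an extra power of at most $220k^{-2}$.
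\end{proof}

\subsection{Computational limits}
An efficient algorithm might still approximate $J_k$ much more closely than $J_k$ approximates $J_\infty$. The next result excludes any gain in the exponent, unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}\label{th:hard}
Fix $c,\delta>0$. It is NP-hard to approximate $J_k$ with relative error $c\,n^ck^{-2-\delta}$. This holds with $k$ given in unary, for ARX systems with $m=2$, $p=1$ and $A_1=0$, so that $N=n$. In particular, problem~\eqref{eq:problem} is NP-hard.
\end{theorem}
\begin{proof}
We reduce from positive one-in-three satisfiability, which is NP-complete~\cite[LO4]{gj}. Given triples of $v$ Boolean variables, it asks for an assignment with exactly one true variable in each triple.

\textit{Part 1: Encoding by rank-one matrices.} Let $E=e_1e_1^\top\in\mathbb R^{2\times2}$. For each variable $i$, take Hermitian matrices $P_i,\tilde P_i,Q_i,\tilde Q_i\succeq0$ of rank at most one. Impose
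\begin{equation}\label{eq:gadget}
P_i+\tilde P_i=I,\quad Q_i+\tilde Q_i=E,\quad e_2^\top Q_i=0,\quad e_1^\top(P_i-Q_i)=0,\quad\sum_{i\in\mathcal T}Q_i=E
\end{equation}
for all variables $i$ and triples $\mathcal T$. A satisfying assignment gives a solution, with $(P_i,Q_i)=(E,E)$ for true variables and $(P_i,Q_i)=(I-E,0)$ for false ones.

Conversely, suppose that~\eqref{eq:gadget} holds entrywise up to $\zeta<1/16$. The off-diagonal entries of $P_i$ and $\tilde P_i$ then have modulus at most $3\zeta$. Both matrices are singular, so each has a diagonal entry of at most $3\zeta$. These cannot both be the second diagonal entry, since those sum to at least $1-\zeta$. Hence $[P_i]_{11}$ is within $4\zeta$ of $\{0,1\}$, and $[Q_i]_{11}$ is within $5\zeta$. After rounding the $[Q_i]_{11}$, each triple sums to an integer within $16\zeta<1$ of one. This is a satisfying assignment.

\textit{Part 2: The system.} Let $k_0=8v+1$. Identify the $4v$ matrices above with $6vU_{\omega_\ell}$, where $\omega_\ell=2\pi\ell/k_0$ and $1\le\ell\le4v$. Each row of~\eqref{eq:gadget} prescribes the value of $\sum_\ell g_\ell U_{\omega_\ell}$ for some real row vectors $g_\ell$. Its real part is obtained with the coefficients $g_\ell/2$ at $\pm\omega_\ell$, and its imaginary part with $\pm g_\ell/(2j)$. Stacking these rows, we write~\eqref{eq:gadget} as
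\[
\sum_{\omega\in\Omega_{k_0}}L(\omega)U_\omega=M .
\]
Here $M$ is real, and $L$ is the real finite impulse response filter of length $k_0$ that interpolates the coefficients and vanishes at $\omega=0$.

Take the ARX system with $q=2k_0$ and transfer matrix $\frac12z^{-1}(1+z^{-k_0})\left[\begin{smallmatrix}I\\L\end{smallmatrix}\right]$. The output block of $\Gamma(U)$ is
\[
\Gamma_y=\sum_\omega\cos^2\Big(\frac{k_0\omega}2\Big)\begin{bmatrix}I\\L(\omega)\end{bmatrix}U_\omega\begin{bmatrix}I\\L(\omega)\end{bmatrix}^\her .
\]
Define
\[
S_0=-\begin{bmatrix}(I+E)/3&M^\top\\M&0\end{bmatrix}.
\]
Choose an integer $b$, polynomial in the size of the formula, that exceeds $\|S_0\|$, $\|L\|_\infty$ and $\|F\|_\infty^2$. For a multiple $k$ of $k_0$, put
\[
\epsilon=(100bk)^{-2},\qquad S=bI+\diag\big(S_0,\,4b^2\epsilon^{-1}I\big)\succ0 .
\]

\textit{Part 3: Satisfiable formulas.} The solution from Part~1 has power one. For it, $S_0+\Gamma_y$ vanishes except for a positive semidefinite lower right block. The block of $\Gamma(U)$ coupling outputs and inputs has norm at most $b$. A Schur complement therefore gives $J_k\ge b-\epsilon/4$.

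\textit{Part 4: The converse.} Suppose that a feasible $U$ has objective at least $b-\epsilon$. Then $X=S_0+\Gamma_y+\epsilon I\succeq0$, and
\[
0\le\Tr X_{11}\le2\epsilon-\sum_\omega\sin^2(k_0\omega/2)\Tr U_\omega .
\]
On $\Omega_k\setminus\Omega_{k_0}$ we have $|\sin(k_0\omega/2)|\ge2/k$. So these frequencies carry power at most $\epsilon k^2/2$. Moreover, $\|X_{21}\|^2\le\|X_{11}\|\,\|X_{22}\|\le4b^2\epsilon$. Hence
\[
\Big\|\sum_{\omega\in\Omega_{k_0}}L(\omega)U_\omega-M\Big\|\le2b\sqrt\epsilon+b\epsilon k^2/2<0.021 .
\]
Thus~\eqref{eq:gadget} holds up to $\zeta=0.03$, and the formula is satisfiable.

\textit{Part 5: Conclusion.} Round the ARX coefficients to rationals with $O(\log(bk))$ bits, so that the objective changes by at most $\epsilon/10$ for every feasible $U$. A relative error of $\epsilon/(10b)$ then still separates the two cases. Since $n$ and $b$ do not depend on $k$, a polynomially large $k$ ensures $c\,n^ck^{-2-\delta}\le\epsilon/(10b)$.
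\end{proof}

\section{Example}\label{sec:example}
A first-order system shows that~\cite[Theorem~2]{source} fails and that our bounds are sharp. For $\rho\in(0,1)$, $g=1/(1-\rho)$ and $s\in\{1,-1\}$, consider
\[
y_t=s\rho\,y_{t-1}+u_{t-1}+w_t\in\mathbb R^m,\qquad S=\frac1m\begin{bmatrix}1&-sg\\-sg&1+g^2\end{bmatrix}\otimes I_m\succ0 .
\]
The pair $(\Acal,\Bcal)$ is controllable, and $N=2mg$.

\begin{proposition}\label{pr:example}
(i) Let $s=1$ and $m\ge2$. For every $k\ge1$, we have $\Jsdp=J_\infty=(1+g^2)/m$ and
\[
1-\frac{J_k}{\Jsdp}\ge\frac{\rho N^2}{2(4k^2+\rho N^2)} .
\]
The relaxation has a unique solution, and its leading eigenvectors achieve at most $J_\infty/(1+g^2)$.

(ii) Let $s=-1$ and $m=1$. Then
\[
\liminf_{k\to\infty,\ k\text{ odd}}\ \frac{k^2}{N^2}\Big(1-\frac{J_k}{J_\infty}\Big)\ge\frac{\rho g^2}{1+g^2}\cdot\frac{\pi^2}4 .
\]
\end{proposition}
\begin{proof}
\textit{Part 1: The relaxed problem.} The output block of $\Gamma(U)$ is $\Gamma_y=\sum_\omega U_\omega/a_\omega$, where $a_\omega=|e^{j\omega}-s\rho|^2\ge g^{-2}$. Hence
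\begin{equation}\label{eq:upper}
\lmin(S+\Gamma(U))\le\frac1m+\lmin(\Gamma_y)\le\frac{1+\Tr\Gamma_y}m\le\frac{1+g^2}m .
\end{equation}
Equality throughout forces $U_\omega=I/m$ at $e^{j\omega}=s$ and $U_\omega=0$ elsewhere. This spectrum gives $S+\Gamma(U)=\frac1m\diag(1+g^2,2+g^2)\otimes I_m$, so it is the unique optimizer. For $m\ge2$, keeping one eigenvector makes $\Gamma_y$ singular, and the objective is then at most $1/m$.

\textit{Part 2: The gap in (i).} Let $U_\omega=\check u_\omega\check u_\omega^\her$ be feasible, and put $t=\lmin(\Gamma_y)$. If $t=0$, the relative loss is at least $1/2$. Otherwise $k\ge m$, and the vectors $b_\omega=(a_\omega\Gamma_y)^{-1/2}\check u_\omega$ satisfy $\sum_\omega b_\omega b_\omega^\her=I$. Thus $\|b_\omega\|\le1$ and $\sum_\omega\|b_\omega\|^2=m$. Using the $m$ smallest values of $a_\omega=g^{-2}+4\rho\sin^2(\omega/2)$ on $\Omega_k$, we get
\[
1\ge t\sum_\omega a_\omega\|b_\omega\|^2\ge t\sum_{i=1}^m\Big(g^{-2}+4\rho\sin^2\frac{\pi\lfloor i/2\rfloor}k\Big)\ge\frac{tm}{g^2}\Big(1+\frac{\rho N^2}{4k^2}\Big).
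\]
The last step uses $\sin x\ge2x/\pi$ on $[0,\pi/2]$ and $\sum_{i=1}^m\lfloor i/2\rfloor^2\ge(m^3-m)/12\ge m^3/16$. Inserting this bound on $t$ in~\eqref{eq:upper} and using $g^2/(1+g^2)\ge1/2$ proves (i).

\textit{Part 3: The gap in (ii).} For odd $k$, the grid is at distance $\pi/k$ from the frequency $\pi$. So~\eqref{eq:upper} gives $J_k\le1+\big(g^{-2}+4\rho\sin^2\frac\pi{2k}\big)^{-1}$. Expanding in $1/k$ proves (ii).
\end{proof}

For instance, take $s=1$, $m=2$ and $\rho=0.9$. The relaxation has value $50.5$, while $J_{20}<9.8$. The input proposed in~\cite{source} achieves at most $0.5$ for every $k$, whereas the value achieved in Theorem~\ref{th:sdp} tends to $50.5$.

Part~(i) shows that the order $N^2/k^2$ in Theorem~\ref{th:sdp} is optimal for each fixed $m\ge2$, and that Theorem~\ref{th:uniform} is optimal up to the factor $Cd^4$. It also shows that the hypothesis of Theorem~\ref{th:exact} cannot be dropped. Letting $\rho\to1$ in part~(ii) shows that $\pi^2/4$ is the best constant in Theorem~\ref{th:sharp}.

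\section{Conclusion}
Periodic E-optimal input design for ARX systems is NP-hard, and its standard relaxation is not exact. Nevertheless, a reweighted relaxation returns a periodic input with relative loss $O(k^{-2})$, and convex programming finds the global optimizer for non-degenerate instances with a long enough period. The exponent two is optimal both for the relaxation gap and, unless $\mathrm P=\mathrm{NP}$, for efficient algorithms. The sharp asymptotic bound on the loss of periodic inputs is $\pi^2N^2/(4k^2)$. It remains open whether the logarithms in Theorem~\ref{th:uniform} can be removed, and whether a single SDP can avoid the factor $m^2$ in Theorem~\ref{th:sdp}.

\end{document}
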